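# Robust Optimization with Many Constraints via Dynamics of Near-Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how many gradient evaluations are needed to solve a robust optimization problem with $N$ uncertain constraints. The functions are smooth, convex in the decision and concave in the uncertainty. The decision and uncertainty sets are known, convex, compact and of arbitrary dimension. One evaluation concerns one function at one point. With the problem constants normalized, the cost of reaching objective error and constraint violation $\varepsilon$ is $\tilde\Theta(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-1})$ for randomized methods and $\tilde\Theta(N\varepsilon^{-1})$ for deterministic methods. If the objective is strongly convex, with a known fixed modulus and a known fixed bound on the optimal multipliers, a deterministic method needs only $\tilde O(N\varepsilon^{-1/2})$ evaluations, and randomization cannot improve these exponents. All three upper bounds come from one dynamical system, in which each uncertain parameter is represented by a fast state and its multiplier-weighted average.**

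## I. Introduction

Robust optimization ($\mathcal{RO}$) seeks a decision that satisfies each of $N$ constraints for every value of an uncertain parameter [2]. Each constraint therefore contains a maximization problem. When this problem has no closed-form solution, even testing a candidate decision is expensive. This paper asks how much gradient information is needed to solve the whole problem, as a function of $N$ and the accuracy $\varepsilon$.

Cutting-set methods solve the inner maximizations repeatedly [3]. Methods based on online learning avoid this, at a cost of about $\varepsilon^{-2}$ iterations [4], [5]. Postek and Shtern [6] obtain $O(\varepsilon^{-1})$ iterations for biaffine constraints. Yao, Lin and Yang [7] obtain this rate for all smooth convex–concave constraints, and related results for variational inequalities appear in [8]. An iteration of [7] evaluates every constraint, so its total cost is $O(N/\varepsilon)$. Their bound remains the same for a strongly convex objective unless the constraints are also strongly concave.

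Ebrahimi, Elia and Vaidya [1] approach the same class through continuous-time dynamics. They make each uncertain parameter a state, omit the constraint's multiplier from that state's equation, and weight its error by the optimal multiplier in a Lyapunov function. They leave convergence rates and large-scale problems for future work.

Faster methods are known when one of the two difficulties is absent. Without uncertainty, Carmon, Jambulapati, Jin and Sidford [9] minimize the maximum of $N$ convex, Lipschitz, $O(1/\varepsilon)$-smooth functions with $\tilde O(N\varepsilon^{-2/3}+\sqrt N/\varepsilon)$ evaluations. They also prove a lower bound scaling as $N\varepsilon^{-2/3}$. Applying their method to $\mathcal{RO}$ requires an inner maximization per evaluation. This multiplies the cost by $\varepsilon^{-1/2}$ and removes the entire gain. For a single strongly convex–concave saddle function, $\tilde O(\varepsilon^{-1/2})$ evaluations suffice [10], [11]. The Lagrangian of $\mathcal{RO}$ is outside that class, because it is not jointly concave in the multipliers and the uncertainty.

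Our main contribution is the following table, which holds under the assumptions of Section III. The previous bounds are the best ones known to us.

| Setting | Previous bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Randomized methods | $N/\varepsilon$ | $\tilde O(N\varepsilon^{-2/3}+\sqrt N/\varepsilon)$ | $\Omega(N\varepsilon^{-2/3}+\sqrt N/\varepsilon)$ |
| Deterministic methods | $N/\varepsilon$ | $\tilde O(N/\varepsilon)$ | $\Omega(N/\varepsilon)$ |
| Strongly convex objective, constant modulus and multiplier bound | $N/\varepsilon$ | $\tilde O(N/\sqrt\varepsilon)$, deterministic | $\Omega(N/\sqrt\varepsilon)$, randomized |

The first row attains the count of [9] although every evaluation inside the inner maximizations is charged. In the last row, solving the problem costs, up to logarithms, as much as testing one candidate by accelerated gradient ascent.

The main new idea is an amortization. We evaluate each constraint at the multiplier-weighted average of its uncertainty state. A long implicit integration step is then expensive for a constraint only when its accumulated multiplier grows quickly in relative terms. This growth telescopes to a logarithm.

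Several ingredients come from earlier work. The Lyapunov weighting is that of [1], [7], and corresponds to the perspective variables of [6] and the dilated distances of [12]. The implicit step is a contracting proximal step in the sense of [13]. The step-size search follows [14], long proximal steps for games are used in [15], and sampling inside a ball on which the weights are stable follows [9]. The lower bounds adapt the hidden-chain technique of [9], [16].

Sections II–IV give the notation, the problem and a reduction to feasibility. Section V constructs and analyzes the dynamics, and Section VI treats strongly convex objectives. Section VII proves the lower bounds and Section VIII concludes. Technical proofs are in the Appendix.

## II. Notation

Norms are Euclidean, $\mathcal B(x,r)$ is a closed ball, and $\Pi_C$ is the projection onto $C$. Logarithms are natural. Sums over $i$ run from $1$ to $N$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$, $1/\varepsilon$ and, where it occurs, the step bound $a$. We take $0<\varepsilon\le1$.

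## III. Robust Optimization Problems

We consider

$$\mathcal{RO}:\quad \mu:=\min_{x\in\mathcal X}\mathcal F_0(x)\quad\text{s.t.}\quad \mathcal F_i(x)\le0,\quad i=1,\dots,N, \tag{1}$$

where $\mathcal F_i(x):=\max_{u\in\mathcal U_i}f_i(x,u)$.

**Assumption 1.** *Problem (1) is feasible. The sets $\mathcal X$ and $\mathcal U_i$ are convex and compact, with diameter at most $1$. Let $\mathcal X_1$ be the set of points within distance $1$ of $\mathcal X$. On $\mathcal X_1\times\mathcal U_i$, each $f_i$ is differentiable, convex in $x$ and concave in $u$. There, $|f_i|\le1$, $\|\nabla f_i\|\le1$, and $\nabla f_i$ is $1$-Lipschitz.*

**Remark 1.** *The constants are a normalization. Convex–concave functions with locally Lipschitz gradients, as in [1], satisfy these bounds on compact sets after rescaling the variables, the functions and $\varepsilon$.*

**Definition 1.** *A query $(i,x,u)$, with $x\in\mathcal X_1$ and $u\in\mathcal U_i$, returns $f_i(x,u)$ and $\nabla f_i(x,u)$. An $\varepsilon$-solution is a point $x\in\mathcal X$ with $\mathcal F_0(x)\le\mu+\varepsilon$ and $\mathcal F_i(x)\le\varepsilon$ for all $i\ge1$.*

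The sets are known, and only queries are counted. Besides queries, our methods use elementary vector operations, sampling, and projections onto the $\mathcal U_i$ and onto intersections of $\mathcal X$ with balls.

The next assumption is needed only for the strongly convex results.

**Assumption 2.** *For known constants $\sigma\in(0,1]$ and $\Gamma\ge0$, the function $\mathcal F_0$ is $\sigma$-strongly convex on $\mathcal X$, and some $\lambda^\star\ge0$ satisfies $\sum_i\lambda_i^\star\le\Gamma$ and $\min_{\mathcal X}(\mathcal F_0+\sum_i\lambda_i^\star\mathcal F_i)=\mu$.*

## IV. Reduction to Robust Feasibility

In the robust feasibility problem $\mathcal{RF}$, we are given functions $f_1,\dots,f_N$ as in Assumption 1 and a closed convex set $Q\subseteq\mathcal X$ of diameter at most $R\le1$. We are promised that some $x^\star\in Q$ has $\mathcal F_i(x^\star)\le0$ for all $i$. The task is to find $x\in Q$ with $\max_i\mathcal F_i(x)\le\varepsilon$.

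**Lemma 1.** *[Reduction] Let $Q$ contain an optimal solution of (1). Suppose a method solves $\mathcal{RF}$ on $Q$, with $N+1$ functions and accuracy $\varepsilon/8$, within $T$ queries with probability at least $1/2$. Then $\tilde O(T+N\varepsilon^{-1/2})$ queries give an $\varepsilon$-solution with probability at least $2/3$. The reduction preserves determinism.*

*Proof.* For a level $t\in[-1,1]$, run the method on $(f_0-t)/2,f_1,\dots,f_N$, stopping it after $T$ queries. At its output, estimate every $\mathcal F_i$ from below to within $\varepsilon/4$. Accelerated gradient ascent does this with $O(\varepsilon^{-1/2})$ queries per function [17].

Accept the output if the estimates are at most $t+\varepsilon/4$ for $i=0$ and at most $\varepsilon/4$ for $i\ge1$. An accepted point has $\mathcal F_0\le t+\varepsilon/2$ and $\mathcal F_i\le\varepsilon/2$.

A level $t\ge\mu$ is accepted with probability at least $1/2$. Repetition makes the failure probability small enough for a union bound over $O(\log(2/\varepsilon))$ levels. Bisection then finds an accepted level $t\le\mu+\varepsilon/2$. □

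## V. Dynamical System for Solving $\mathcal{RO}$

### Motivation and Challenges

The averaged trajectory of a primal–dual flow has error of order $1/t$ at time $t$. To beat $N/\varepsilon$, we integrate with long implicit steps. If constraint $i$ is evaluated at its uncertainty state, a step of length $h$ requires a local maximization with condition number of order $h$, for every $i$. We design the dynamics so that these condition numbers are only logarithmic on average.

### $\mathcal{RO}$ Dynamics

Consider $\mathcal{RF}$. Constraint $i$ carries a multiplier $\lambda_i>0$, an accumulated mass $m_i>0$, a fast state $u_i\in\mathcal U_i$ and a slow state $y_i\in\mathcal U_i$. The decision is $x\in Q$, and $z\in Q$ is an anchor. Define

$$\begin{aligned}P(p)&:=\sum_i m_if_i(p,y_i)+\frac{\|p-z\|^2}{2R^2},\\ \ell_i(v)&:=f_i(x,y_i)+\langle\nabla_uf_i(x,y_i),v-y_i\rangle .\end{aligned}\tag{2}$$

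The dynamics are

$$\begin{cases}x=\arg\min_QP,\\ \dot\lambda_i=\lambda_i\ell_i(u_i),\qquad \dot u_i=[\nabla_uf_i(x,y_i)]_{u_i},\\ \dot m_i=\lambda_i,\qquad \dot y_i=(\lambda_i/m_i)(u_i-y_i),\end{cases}\tag{3}$$

where the bracket projects onto the tangent cone of $\mathcal U_i$ at $u_i$. Our proofs concern only the following implicit discretization.

Fix an integer $a\ge1$. A step of length $h\in(0,a]$ keeps $z$ fixed and solves

$$\begin{cases}u_i^+=\Pi_{\mathcal U_i}\big(u_i+h\nabla_uf_i(x^+,y_i^+)\big),\\ \lambda_i^+=\lambda_i\exp\big(h\ell_i^+(u_i^+)-\tfrac12\|u_i^+-u_i\|^2\big),\\ m_i^+=m_i+h\lambda_i^+,\qquad m_i^+y_i^+=m_iy_i+h\lambda_i^+u_i^+,\end{cases}\tag{4}$$

$$x^+=\arg\min\nolimits_QP^+.\tag{5}$$

Here $P^+$ and $\ell_i^+$ are given by (2) at the new state. The point $u_i^+$ maximizes the strongly concave function $h\ell_i^+(v)-\frac12\|v-u_i\|^2$. Hence, for all $v\in\mathcal U_i$,

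$$h\ell_i^+(v)-\tfrac12\|v-u_i\|^2\le\log(\lambda_i^+/\lambda_i)-\tfrac12\|v-u_i^+\|^2,\tag{6}$$

with equality at $v=u_i^+$.

### Solutions: Existence, Uniqueness, and Sensitivity

We call (4), with $x^+$ replaced by an arbitrary $p\in\mathcal X_1$, the *local system* at $(p,h)$. For its solution, put

$$\nu_i(p,h):=h\lambda_i^+,\quad G_i(p,h):=m_i^+\nabla_xf_i(p,y_i^+),\quad \kappa_i(p,h):=\frac{h\nu_i(p,h)}{m_i+\nu_i(p,h)}.\tag{7}$$

**Lemma 2.** *[Local system] The local system has a unique solution, and $G_i(\cdot,h)$ is the gradient of a convex function $\Phi_i(\cdot,h)$. Consider the solutions at $(p,h)$ and $(p',h')$, labelled so that $\nu_i\ge\nu_i'$. With $\delta:=a\|p-p'\|+|h-h'|+|\log(h/h')|$,*

$$\begin{gathered}\log(\nu_i/\nu_i')\le3\delta,\qquad\|u_i^+-u_i^{+\prime}\|\le2\delta,\qquad\|y_i^+-y_i^{+\prime}\|\le5\delta,\\ \|G_i-G_i'\|\le(m_i+\nu_i)\|p-p'\|+8\nu_i\delta.\end{gathered}\tag{8}$$

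The proof is in the Appendix. Equation (5) is now the optimality condition of the strongly convex problem

$$\min_{p\in Q}\ \sum_i\Phi_i(p,h)+\frac{\|p-z\|^2}{2R^2}.\tag{9}$$

Thus the step exists and is unique. We write $x(h)$ for its decision $x^+$.

### Lyapunov Function Construction

Define

$$V:=\frac{\|x^\star-z\|^2}{2R^2}-P(x)+\sum_i\lambda_i,\qquad W_i(v):=\tfrac12\|v-u_i\|^2-\log\lambda_i.\tag{10}$$

Since steps will be computed approximately, we call a state *$\xi$-consistent* if

$$P(p)\ge P(x)+\frac{\|p-x\|^2}{2R^2}-\xi\quad\text{for all }p\in Q.\tag{11}$$

**Lemma 3.** *[Monotonicity property] A $\xi$-consistent state satisfies*

$$V\ge\frac{\|x^\star-x\|^2}{2R^2}+\sum_i\lambda_i-\xi.\tag{12}$$

*An exact step from it gives a $0$-consistent state with*

$$V^+\le V+\xi-\frac{\|x(h)-x\|^2}{2R^2}-\sum_i\Big(\sqrt{\lambda_i^+}-\sqrt{\lambda_i}\Big)^2,\tag{13}$$

$$W_i^+(v)\le W_i(v)-hf_i(x^+,v)\quad\text{for all }v\in\mathcal U_i.\tag{14}$$

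*Proof.* For (12), take $p=x^\star$ in (11) and use $f_i(x^\star,y_i)\le0$. The new state is $0$-consistent by (5) and strong convexity.

Concavity gives $f_i(x^+,\cdot)\le\ell_i^+$, with equality at $y_i^+$. Together with (6), this proves (14). Since $\ell_i^+$ is affine, it also gives

$$\begin{aligned}P^+(x^+)-P(x^+)&\ge\sum_i\big(m_i^+\ell_i^+(y_i^+)-m_i\ell_i^+(y_i)\big)\\&=\sum_ih\lambda_i^+\ell_i^+(u_i^+)\ge\sum_i\lambda_i^+\log\frac{\lambda_i^+}{\lambda_i}.\end{aligned}$$

Add (11) at $p=x^+$ and use $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ to obtain (13). □

**Remark 2.** *In $V+\sum_i\lambda_i^\star W_i(u_i^\star)$, the uncertainty errors carry the weights $\lambda_i^\star$, as in [1]. We keep the two parts separate because the dissipation in (13) will pay for the computation.*

### Step-Size Selection

The method has two modes:

- **Randomized:** $R=1$ and $a^2\le N$.
- **Deterministic:** $R=1/a$.

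Put $b:=aR$, so that $1\le b^2\le N$. Let $K$ be the least multiple of $a$ that is at least $2304b^2+2(2+\log N)/(a\varepsilon)$, and set

$$\xi:=\frac{10^{-4}}{a^2K},\quad m_0:=\frac{\xi}{2N},\quad\Lambda:=\log\frac{3a^2}{m_0},\quad B:=1200\Lambda,\quad r:=\frac1{3a}.\tag{15}$$

The *load* of a step length $h$ is

$$\chi(h):=\frac1N\sum_i(1+\kappa_i)\big(1+R^2(m_i+a\nu_i)\big)+\frac1a\sum_i\nu_i,\tag{16}$$

where $\nu_i$ and $\kappa_i$ are evaluated at $(x,h)$, with $x$ the current decision.

**Lemma 4.** *[Cost of a step]*

1) *For $0<\zeta<1/2$, the values $\log\nu_i,u_i^+,y_i^+$ at $(p,h)$ can be computed deterministically to within $\zeta$ with $O((1+\kappa_i(p,h))\log^2(a/\zeta))$ queries. One more query gives $G_i$ to within $O((m_i+\nu_i)\zeta)$.*
2) *Suppose $\sum_im_i\le3a^2$ and $\chi(h)\le4B$. The minimizer of (9) restricted to $\mathcal B(x,r)$ can be computed to within $\xi^2$ with $\tilde O(N)$ queries. In the randomized mode, this is an expected count and the failure probability is at most $\xi^2$. In the other mode, the computation is deterministic.*

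The proof is in the Appendix. A *trial* of $h$ has two parts.

First, solve all local systems at $(x,h)$ to within $\xi^2$, which determines $\chi(h)$ to within a factor of $2$. Reject $h$ if the estimate exceeds $2B$. Also stop and reject as soon as the query count exceeds the bound that Lemma 4 gives when $\sum_i(1+\kappa_i)\le NB$.

Second, if $h$ survives, compute a point $\hat x$ by part 2 of Lemma 4. Reject $h$ if $\|\hat x-x\|>r/2$. Otherwise $h$ *passes*.

If the computations succeed, a rejected $h$ satisfies

$$\chi(h)>B\quad\text{or}\quad\|x(h)-x\|>r/3.\tag{17}$$

For a passing $h$, the ball constraint is inactive. Hence $\|x(h)-x\|<r$ and $\|\hat x-x(h)\|\le\xi^2$.

**Algorithm.** Start from any $x\in Q$ and $u_i=y_i\in\mathcal U_i$, with $\lambda_i=1/N$. Run $K/a$ epochs. Each epoch begins with the reset $z\leftarrow x$, $m_i\leftarrow m_0$, and consists of $a$ steps of the following form.

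1) If $a$ passes, take $h=a$. Otherwise bisect $[\xi,a]$, keeping a passing left endpoint and a rejected right endpoint, until they differ by at most $\xi^2$. Take the left endpoint as $h$. If $\xi$ itself is rejected, halt.
2) Solve the local systems at $(\hat x,h)$ to within $\xi^2$. Store $\hat x$ and the computed $\hat\lambda_i,\hat u_i,\hat y_i$ as the new state, and add $h\hat\lambda_i$ to $m_i$.

Let $h_k$ be the length of step $k$, and let $x^k,\lambda^k$ be the values stored after it. The output is $\bar x:=\sum_kh_kx^k/\sum_kh_k$.

### Main Convergence Result

In the next two lemmas, we assume that no computation fails.

**Lemma 5.** *[Progress] The algorithm completes all $K$ steps, and throughout, $\sum_i\lambda_i\le2$ and $\sum_im_i\le3a^2$. Moreover,*

$$\sum_{k=1}^K\Big[\frac{\|x(h_k)-x^{k-1}\|^2}{2R^2}+\sum_i\Big(\sqrt{\lambda_i^k}-\sqrt{\lambda_i^{k-1}}\Big)^2\Big]\le2,\tag{18}$$

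$$\max_i\mathcal F_i(\bar x)\le\frac{2+\log N}{\sum_kh_k}.\tag{19}$$

*Each step has $h=a$, or $\|x(h)-x\|\ge r/4$, or $\chi(h)\ge B/2$.*

*Proof.* We show by induction that the stored state is $\xi$-consistent and has $V\le3/2+5K\xi$.

After a reset, $P$ is within $\xi/2$ of $\|\cdot-x\|^2/(2R^2)$. The state is therefore $\xi$-consistent, and by (12) the reset raises $V$ by at most $2\xi$. After the first reset, $V\le3/2+\xi$.

By Lemma 3, an exact step of any length has $\sum_i\lambda_i^+\le V^+\le V+\xi\le2$. An epoch has $a$ steps, so $\sum_im_i^+\le\xi/2+2a^2\le3a^2$.

By (8), the stored $x,u_i,y_i,\log\lambda_i$ are within $\zeta:=6a\xi^2$ of their exact values. This changes $P^+$ by at most $7a^2\zeta$ on $Q$, and changes $\sum_i\lambda_i^+$ and the last sum in (13) by at most $8\zeta$ each. Also, $P^+$ is $4a^2$-Lipschitz on $Q$, and $1/R\le a$. Thus (11), (13) and (14) each incur an error of at most $30a^2\zeta\le\xi$.

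The stored state is therefore $\xi$-consistent, and (13)–(14) hold for it with an extra $\xi$. Summing over steps and resets closes the induction. With (12), the same sum gives $\sum_i\lambda_i\le2$ and (18). Summing (14) gives

$$\sum_kh_kf_i(x^k,v)\le\tfrac12+\log N+\log2+K\xi,$$

and (19) follows by convexity in $x$.

Next we check that $h=\xi$ passes. Since $|\ell_i^+|\le2$, we have $\nu_i(p,\xi)\le2\xi\lambda_i$ for every $p$. Also $\kappa_i\le1$, so $\chi(\xi)\le11$. On $Q$ we have $|P^+-P|\le2\sum_i\nu_i\le8\xi$. Then (5) and (11) give $\|x(\xi)-x\|^2\le34\xi\le(r/3)^2$. By (17), $\xi$ is not rejected.

Finally, suppose the accepted $h$ is smaller than $a$, and let $h'$ be the rejected endpoint. At a common point $p$, Lemma 2 applies with $\delta\le2\xi$, so $\chi(h')\le e^{7\delta}\chi(h)\le2\chi(h)$. Strong convexity of (9) gives

$$\|x(h')-x(h)\|\le R^2\sum_i\|G_i(x(h),h')-G_i(x(h),h)\|\le32a\delta\le r/12.$$

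Applying (17) to $h'$ proves the last claim. □

**Lemma 6.** *[Amortized load] The loads of the accepted steps sum to at most $142\Lambda K$.*

*Proof.* Consider an accepted step, and let $n_i=h\hat\lambda_i$ be the mass it adds. Since $\|x(h)-x\|<r$, (8) gives $\nu_i(x,h)\le3n_i$. Hence

$$\kappa_i\le3a\frac{n_i}{m_i+n_i}\le3a\log\frac{m_i+n_i}{m_i}.$$

The right side telescopes over an epoch. Thus, for every $i$,

$$\sum_{\text{steps of the epoch}}(1+\kappa_i)\le a+3a\Lambda\le4a\Lambda.\tag{20}$$

Let $\bar\lambda_i$ be the largest stored value of $\lambda_i$ in the epoch. During the epoch, $R^2(m_i+a\nu_i)\le1+4b^2\bar\lambda_i$ and $\sum_i\nu_i\le6a$. The total load is therefore at most

$$8\Lambda K+6K+16\Lambda Z,\qquad Z:=\frac{ab^2}N\sum_{\text{epochs}}\sum_i\bar\lambda_i.$$

It remains to show that $Z\le8K$. In the deterministic mode, $b=1$ and $\bar\lambda_i\le2$, so $Z\le2K$.

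In the randomized mode, the Cauchy–Schwarz inequality gives

$$\bar\lambda_i\le2\lambda_i^{\rm start}+2a\sum_{k\text{ in the epoch}}\Big(\sqrt{\lambda_i^k}-\sqrt{\lambda_i^{k-1}}\Big)^2.$$

Using (18), $b^2\le N$ and $K\ge b^2=a^2$, we obtain $Z\le a(4K/a+4a)\le8K$. □

**Theorem 1.** *[Convergence] The algorithm solves $\mathcal{RF}$ within*

$$\tilde O\Big(N\Big(a+b^2+\frac1{a\varepsilon}\Big)\Big)$$

*queries. This holds always in the deterministic mode, and with probability at least $1/2$ in the randomized mode.*

*Proof.* Suppose no computation fails. A step with $\|x(h)-x\|\ge r/4$ contributes at least $1/(288b^2)$ to (18). There are at most $576b^2\le K/4$ such steps. By Lemma 6, at most $K/4$ steps have load at least $B/2$. Thus at least $K/2$ steps have $h=a$, and (19) gives $\max_i\mathcal F_i(\bar x)\le\varepsilon$.

Each step makes at most $3+\log_2(a/\xi^2)$ trials. Each trial costs $\tilde O(N)$ queries. So does the final solution of the local systems, because $\kappa_i(\hat x,h)\le e\,\kappa_i(x,h)$. This proves the deterministic claim.

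In the randomized mode, a union bound shows that some computation fails with probability at most $1/4$. The expected number of queries up to the first failure is $\tilde O(NK)$. Markov's inequality completes the proof. □

**Theorem 2.** *[Upper bounds] Under Assumption 1, a randomized method finds an $\varepsilon$-solution with probability at least $2/3$ using*

$$\tilde O\big(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-1}\big)$$

*queries. A deterministic method does so using $\tilde O(N/\varepsilon)$ queries.*

*Proof.* Apply Lemma 1 and Theorem 1 with $Q=\mathcal X$. Take $a=\lfloor\min\{\sqrt N,\varepsilon^{-1/3}\}\rfloor$ in the randomized mode and $a=1$ in the deterministic mode. □

## VI. Convergence with a Strongly Convex Objective

Strong convexity localizes the decision. This permits long steps without sampling, although the uncertainty states are not localized.

**Theorem 3.** *Under Assumptions 1 and 2, a deterministic method finds an $\varepsilon$-solution using*

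$$\tilde O\Big(N\sqrt{\frac{1+\Gamma}{\sigma\varepsilon}}\Big)$$

*queries.*

*Proof.* Put $\beta:=(1+\Gamma)/\sigma\ge1$. The optimal solution $x^\star$ minimizes the $\sigma$-strongly convex function $\mathcal F_0+\sum_i\lambda_i^\star\mathcal F_i$. Hence every $\eta$-solution $x$ satisfies $\|x-x^\star\|^2\le2\beta\eta$.

Given such an $x$, let $Q=\mathcal X\cap\mathcal B(x,\sqrt{2\beta\eta})$. Its diameter is at most $D:=\min\{1,\sqrt{8\beta\eta}\}$. Apply Lemma 1 and the deterministic mode with $a=\lfloor1/D\rfloor$. Since $a=O(\eta^{-1/2})$ and $1/a\le2D$, this gives an $(\eta/2)$-solution with $\tilde O(N\sqrt{\beta/\eta})$ queries.

Every point of $\mathcal X$ is a $2$-solution. Halve $\eta$ until it is at most $\varepsilon$, and sum the geometric series of costs. □

## VII. Lower Bounds

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for all $N\ge1$ and $\varepsilon\le c$, in sufficiently large dimension. Consider methods that find an $\varepsilon$-solution with probability at least $2/3$ on every instance of the stated class.*

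1) *Under Assumption 1, every method needs at least $c(N\varepsilon^{-2/3}+\sqrt N/\varepsilon)$ queries in the worst case.*
2) *Under Assumption 1, every deterministic method needs at least $cN/\varepsilon$ queries.*
3) *Under Assumptions 1 and 2, with $\sigma=1/4$ and $\Gamma=1/c$, every method needs at least $cN/\sqrt\varepsilon$ queries.*

The three examples below prove the three claims. They share the following argument.

Each *hidden vector* is drawn independently and uniformly from the unit sphere of its own block of $n$ coordinates. We run the method against a simulated oracle whose answers depend only on the vectors *released* so far. Given the past, an unreleased vector is still uniform.

Query points and outputs have norm at most $3/2$ in the spaces that contain hidden vectors. By Chebyshev's inequality, the inner product of such a point with a vector that was unreleased when the point was chosen exceeds $\tau/2$ in absolute value with probability at most $9/(n\tau^2)$. For any fixed $\tau>0$ and query budget, we choose $n$ so that this never happens, except with probability at most $1/20$. We call the complement the *good event*.

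### Example A: Randomized Methods

We need a smooth convex–concave function that is close to $st$ but vanishes near the origin. Start from

$$\omega_0(s,t):=\min_{|\alpha|\le2}\max_{|\alpha'|\le2}(s+\alpha)(t+\alpha').$$

This function is convex in $s$. Exchanging the minimum and the maximum shows that it is concave in $t$. It vanishes on $[-2,2]^2$, and $\omega_0-st$ is $3$-Lipschitz.

Convolve $\omega_0$ with a product of smooth even densities supported on $[-1,1]$, and call the result $\omega_1$. Put $\omega(s,t):=\tau^2\omega_1(s/\tau,t/\tau)$. Then $\omega$ is convex–concave, its Hessian is bounded by an absolute constant, and

$$\omega=0\text{ on }[-\tau,\tau]^2,\qquad|\omega(s,t)-st|\le3\tau\|(s,t)\|.\tag{21}$$

Let $\mathcal X$ and all $\mathcal U_i$ be balls of radius $1/2$ about the origin. Take hidden vectors $v_1,\dots,v_M$ in the decision space and $w_1,\dots,w_M$ in the uncertainty space. Put $\rho:=1/(2\sqrt M)$ and $\tau:=\varepsilon/(12\sqrt M)$, and define

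$$s_1(x):=\rho-\langle v_1,x\rangle,\qquad s_j(x):=\langle v_{j-1}-v_j,x\rangle\quad(j\ge2).$$

For sets $S_i\subseteq\{1,\dots,M\}$, let $f_0=0$ and

$$f_i(x,u):=c_0\sum_{j\in S_i}\omega\big(s_j(x),\langle w_j,u\rangle\big)-\varepsilon.\tag{22}$$

We call the $j$-th summand *link $j$*. The linear part of $s$ has norm at most $2$, so the bounds of Assumption 1 hold for a small absolute constant $c_0\le1$.

By (21), $\mathcal F_i(x)$ is within $\varepsilon$ of $\frac{c_0}2\|s_{S_i}(x)\|-\varepsilon$, where $s_{S_i}$ is the subvector indexed by $S_i$. Hence $\rho\sum_jv_j$ is feasible, and every $\varepsilon$-solution satisfies

$$\max_i\|s_{S_i}(x)\|\le6\varepsilon/c_0.\tag{23}$$

If $v_M$ is never released, then on the good event the output satisfies $\sum_js_j(x)\ge\rho/2$. Therefore

$$\|s(x)\|\ge1/(4M).\tag{24}$$

Now assign each link independently to one uniformly random constraint. Let $M$ be the largest integer with $M\sqrt{\min\{N,M\}}<c_0/(24\varepsilon)$. Then

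$$M=\Omega\big(\varepsilon^{-2/3}+1/(\varepsilon\sqrt N)\big).$$

At most $\min\{N,M\}$ of the sets $S_i$ are nonempty, so (23) and (24) are incompatible.

The simulation runs in phases. Phase $j$ ends when the owner of link $j$ is queried, and this query releases $v_j$ and $w_j$. Answers include only released links. On the good event these answers are correct, because during phase $j$ every link after $j$ has zero value and gradient at the query.

Until phase $j$ ends, the answers do not depend on the owner of link $j$. The phase therefore ends within $N/2$ queries with probability at most $1/2$. Completing all phases within $NM/16$ queries requires at least $7M/8$ such short phases. By Markov's inequality, this has probability at most $4/7$.

A method with this budget succeeds with probability at most $4/7+1/20<2/3$. This proves claim 1.

### Example B: Deterministic Methods

For $N=1$, claim 2 follows from claim 1. For $N\ge2$, use (22) with $M$ the largest integer below $c_0/(24\sqrt2\,\varepsilon)$. Suppose the method makes at most $(M-1)\lfloor N/2\rfloor$ queries.

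Phase $j$ now consists of the next $\lfloor N/2\rfloor$ queries. Assign link $j$ to every constraint not queried in that phase. Release it at the end of the phase if $j<M$. As before, the answers are correct on the good event. Fix a realization in that event, which fixes an instance.

Each link belongs to at least $N/2$ constraints, so $\max_i\|s_{S_i}\|\ge\|s\|/\sqrt2$. By (24), the output violates (23). This proves claim 2.

### Example C: Strongly Convex Objective

Let $\mathcal X=[0,1]$ and $f_0(x)=(x-1)^2/8$. Each $\mathcal U_i$ is a ball of radius $1/2$ about the origin, with its own hidden vectors $w_{i1},\dots,w_{iM}$. Put

$$t_0:=\rho:=\frac1{2\sqrt M},\quad t_j:=\langle w_{ij},u\rangle,\quad\tau:=\frac{\rho}{2(M+1)},\quad\psi(s):=\max\{|s|-\tau,0\}^2.$$

For $\theta_i\in\{0,1\}$, define

$$f_i(x,u):=c_0\Big(x-\frac12-\sum_{j=1}^M\psi(t_{j-1}-t_j)-\theta_i\psi(t_M)\Big).$$

If $\theta_i=0$, the $\psi$ terms have minimum sum $0$. If $\theta_i=1$, their $M+1$ arguments add up to $\rho$. By Jensen's inequality, the minimum is then $\Delta:=1/(16M(M+1))$, attained at equal arguments.

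Thus $x^\star=1/2+\Delta$ if all $\theta_i=1$, and $x^\star=1/2$ otherwise. For small $c_0$, Assumptions 1 and 2 hold with $\sigma=1/4$ and $\Gamma=1/c_0$.

In the first case every $\varepsilon$-solution is at least $1/2+\Delta-10\varepsilon$. In the second it is at most $1/2+\varepsilon/c_0$. Choose $M=\Theta(\varepsilon^{-1/2})$ so that these ranges are disjoint.

The simulated oracle answers the $l$-th query to constraint $i$ using only its first $l$ terms $\psi$, and releases $w_{il}$ if $l\le M$. On the good event, this is correct. The answers depend on $\theta_i$ only after more than $M$ queries to constraint $i$.

Compare the instance with all $\theta_i=1$ to the instance in which one uniformly random $\theta_i$ is $0$. With $NM/10$ queries, at most $N/10$ constraints receive more than $M$ queries in the first run. The two simulated runs therefore agree with probability at least $9/10$.

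The two success probabilities sum to at most $1+1/10+2/20<4/3$. This proves claim 3. □

## VIII. Conclusions

We determined the dimension-free query complexity of smooth convex–concave robust optimization, up to logarithmic factors, jointly in the number of constraints and the accuracy. With a multiplier-weighted average added to each uncertainty state, long implicit steps cost only polylogarithmically many queries per constraint on average.

The results count total queries rather than parallel rounds, and they treat the uncertainty sets as known. We have not optimized the constants or the logarithmic factors, and we do not claim that the dependence on $\sigma$ and $\Gamma$ in Theorem 3 is optimal.

## IX. Appendix

### A. Proof of Lemma 2

Drop the index $i$ and put $g:=hf(p,\cdot)+\log h$. For $\nu\ge0$ and $w\in\mathcal U$, define $\bar y:=(my+\nu w)/(m+\nu)$ and

$$J(\nu,w):=(m+\nu)g(\bar y)-\nu\log(\nu/\lambda)+\nu-\tfrac\nu2\|w-u\|^2.$$

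This function tends to $-\infty$ as $\nu\to\infty$, and its slope in $\nu$ is $+\infty$ at $\nu=0$. It therefore has a maximizer with $\nu>0$.

Let $T$ be the tangent affine function of $g$ at $\bar y$. The first-order conditions are

$$w=\Pi_{\mathcal U}(u+\nabla g(\bar y)),\qquad\log(\nu/\lambda)=T(w)-\tfrac12\|w-u\|^2.$$

These are the equations (4), with $\nu=h\lambda^+$, $w=u^+$ and $\bar y=y^+$. So a solution exists.

Take any two solutions as in the lemma. On $\mathcal U$, we have $|g-g'|\le\delta$ and $\|\nabla g-\nabla g'\|\le\delta$. Put $t:=\log(\nu/\nu')\ge0$, $d:=\|w-w'\|$ and $A:=T-T'$.

Apply (6) for each solution at the other's point $w$. This gives $A(w')\le t-d^2/2$ and $A(w)\ge t+d^2/2$. Therefore

$$(\nu-\nu')t+\tfrac12(\nu+\nu')d^2\le\nu A(w)-\nu'A(w').\tag{25}$$

Split $A=A_1+A_2$. Here $A_1$ is the tangent of $g$ at $\bar y$ minus the tangent of $g$ at $\bar y'$, and $A_2$ is the tangent of $g-g'$ at $\bar y'$. Concavity gives $A_1(\bar y)\le0\le A_1(\bar y')$, so

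$$\nu A_1(w)-\nu'A_1(w')=(m+\nu)A_1(\bar y)-(m+\nu')A_1(\bar y')\le0.$$

The function $A_2$ has slope at most $\delta$, and $|A_2|\le2\delta$ on $\mathcal U$. Thus (25) implies

$$(\nu-\nu')(t-2\delta)+\tfrac12(\nu+\nu')d^2\le\nu'\delta d.\tag{26}$$

We use the elementary bounds $\nu't\le\nu-\nu'\le\frac12(\nu+\nu')t$. If $t>2\delta$, (26) gives $t(t-2\delta)\le\delta d-d^2\le\delta^2/4$. Hence $t\le3\delta$ in all cases.

Dividing (26) by $(\nu+\nu')/2$ gives $d^2-\delta d\le\max\{0,t(2\delta-t)\}\le\delta^2$, so $d\le2\delta$. The case $\delta=0$ proves uniqueness.

Next,

$$(m+\nu)(\bar y-\bar y')=\nu(w-w')+(\nu-\nu')(w'-\bar y').$$

Since $\nu-\nu'\le3\nu\delta$, this vector has norm at most $5\nu\delta$. It follows that

$$\|G-G'\|\le(m+\nu)\big(\|p-p'\|+\|\bar y-\bar y'\|\big)+\nu-\nu'\le(m+\nu)\|p-p'\|+8\nu\delta.$$

Finally, $\Phi(p,h):=h^{-1}\max J$ is a maximum of convex functions of $p$. The vector $G(p,h)$ is a subgradient and is continuous in $p$, so it is the gradient. □

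### B. Proof of Lemma 4, Part 1

Keep the preceding notation. Fix $\nu=e^t$ and put $\theta:=\nu/(m+\nu)$.

The function $J(\nu,\cdot)/\nu$ is $1$-strongly concave and $(1+h\theta)$-smooth. Projected gradient ascent finds its maximizer $w(t)$ to within $\zeta'$ with $O((1+h\theta)\log(1/\zeta'))$ queries. Its gradient is $h$-Lipschitz in $t$, and hence so is $w(t)$.

By Danskin's theorem, the derivative of $\nu\mapsto\max_wJ(\nu,w)$ at $e^t$ is

$$S(t)=T(w(t))-\tfrac12\|w(t)-u\|^2+\log\lambda-t.$$

We can evaluate it to within $O(a\zeta')$.

The function $J+\nu\log\nu$ is jointly concave in $(\nu,\nu w)$, being a sum of concave perspectives and a linear term. Thus $S(t)+t$ is nonincreasing. If $\nu^\star=e^{t^\star}$ is the exact solution, then $S(t)$ has the sign of $t^\star-t$, and $|S(t)|\ge|t^\star-t|$. One evaluation therefore compares $t$ with $t^\star$, up to an error $O(a\zeta')$. Also, (4) and (6) give $|t^\star-\log(h\lambda)|\le2h$.

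Test $\nu=2^jm/a$ for $j=0,1,\dots,\lceil\log_2a\rceil$, stopping at the first value reported to be at least $\nu^\star$. Then bisect the part of the above interval below that value. Every tested $\nu$ is $O(\max\{m/a,\nu^\star\})$, so $1+h\theta=O(1+\kappa)$.

If no test stops the search, then $\nu^\star\ge m/2$ and $h\le3\kappa$. In that case, bisect the whole interval.

Take $\zeta'$ to be a small constant multiple of $\zeta/a^2$. Then $O(\log(a/\zeta))$ tests determine $t^\star$, $w$ and $\bar y$ to within $\zeta$. The claim for $G$ follows from (7). □

### C. Proof of Lemma 4, Part 2

We use the loopless variance-reduced method of [18], with the nonuniform sampling of [19]. We include its analysis because our gradients are inexact and only locally Lipschitz.

Put $C:=Q\cap\mathcal B(x,r)$ and $\phi_i:=R^2\Phi_i(\cdot,h)$. Let $p^\star$ minimize $\sum_i\phi_i+\frac12\|\cdot-z\|^2$ over $C$. Write $\nu_i,\kappa_i$ for the values at $(x,h)$, and $\hat\nu_i$ for the estimate of $\nu_i$ from part 1.

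On $\mathcal B(x,3r)\subseteq\mathcal X_1$, (8) gives $\nu_i(p,h)\le e^3\nu_i$. Since $9e^3<181$, the gradient $\nabla\phi_i$ is Lipschitz there with constant

$$L_i:=1+200R^2(m_i+a\hat\nu_i).$$

Let $D_i(p):=\phi_i(p)-\phi_i(p^\star)-\langle\nabla\phi_i(p^\star),p-p^\star\rangle\ge0$. For $p\in C$, the point $p-\nabla D_i(p)/L_i$ lies in $\mathcal B(x,3r)$. The descent lemma at that point gives

$$\|\nabla D_i(p)\|^2\le2L_iD_i(p).\tag{27}$$

Put $L:=\sum_iL_i$, $D:=\sum_iD_i$ and $\gamma:=1/(8L)$. Start with $p=q=x$. In each iteration, draw $i$ with probability $L_i/L$ and set

$$g=\sum_j\nabla\phi_j(q)+\frac L{L_i}\big(\nabla\phi_i(p)-\nabla\phi_i(q)\big),\qquad p^+=\Pi_C\Big(\frac{p-\gamma g+\gamma z}{1+\gamma}\Big).$$

With probability $\gamma$, set $q^+=p$ and recompute the full gradient. Otherwise set $q^+=q$.

Let $g^\star:=\sum_i\nabla\phi_i(p^\star)$. By (27), $\mathbb E\|g-g^\star\|^2\le4L(D(p)+D(q))$. By convexity, $\langle\mathbb Eg-g^\star,p-p^\star\rangle\ge D(p)$. The point $p^\star$ is fixed by the update with $g=g^\star$, and projections are nonexpansive. Hence

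$$\mathbb E\big[(1+\gamma)^2\|p^+-p^\star\|^2+D(q^+)\big]\le\|p-p^\star\|^2+(1-\gamma/2)D(q).$$

Now compute all gradients by part 1 with accuracy $\zeta$. This perturbs $\nabla\phi_i$ by $O(L_i\zeta)$, and hence $p^+$ by $O(\zeta)$. By Young's inequality, $E:=(1+\gamma)\|p-p^\star\|^2+D(q)$ satisfies

$$\mathbb E\,E^+\le(1-\gamma/2)E+O(\zeta^2/\gamma).$$

Initially $E=O(L)$. Take $\zeta$ to be a small constant multiple of $\xi^3/L$. After $O(L\log(L/\xi))$ iterations, $\mathbb E\|p-p^\star\|^2\le\xi^6$. Markov's inequality gives the stated accuracy and failure probability.

On $C$ we have $\kappa_i(p,h)\le e\,\kappa_i$. The expected number of queries, including full gradients, is therefore

$$\tilde O\Big(\sum_iL_i(1+\kappa_i)\Big)=\tilde O(N\chi(h))=\tilde O(N).$$

In the deterministic mode, apply the same argument to the single function $\sum_i\phi_i$. Then $g$ is its gradient at $p$, so $q$ is needed only in the analysis and no randomness is used. Since $R=1/a$, $\sum_im_i\le3a^2$ and $\sum_i\nu_i\le4aB$, we may take $L=O(B)$. There are $\tilde O(1)$ iterations, each costing $\tilde O(\sum_i(1+\kappa_i))=\tilde O(N)$ queries. □

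## References

[1] K. Ebrahimi, N. Elia, and U. Vaidya, "Robust optimization via continuous-time dynamics," manuscript.

[2] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton University Press, 2009.

[3] A. Mutapcic and S. Boyd, "Cutting-set methods for robust convex optimization with pessimizing oracles," *Optimization Methods and Software*, vol. 24, 2009.

[4] A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor, "Oracle-based robust optimization via online learning," *Operations Research*, vol. 63, 2015.

[5] N. Ho-Nguyen and F. Kılınç-Karzan, "Online first-order framework for robust convex optimization," *Operations Research*, vol. 66, 2018.

[6] K. Postek and S. Shtern, "First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation," arXiv:2101.02669, 2021.

[7] Y. Yao, Q. Lin, and T. Yang, "Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization," arXiv:2310.10993, 2023.

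[8] D. Thilakasiri and D. Boob, "First-order methods for variational inequality problems with semi-infinite constraints," arXiv:2610.33329, 2026.

[9] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," in *Conference on Learning Theory*, 2021.

[10] K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, "Efficient algorithms for smooth minimax optimization," in *Advances in Neural Information Processing Systems*, 2019.

[11] T. Lin, C. Jin, and M. I. Jordan, "Near-optimal algorithms for minimax optimization," in *Conference on Learning Theory*, 2020.

[12] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm, "Smoothing techniques for computing Nash equilibria of sequential games," *Mathematics of Operations Research*, vol. 35, 2010.

[13] N. Doikov and Y. Nesterov, "Contracting proximal methods for smooth convex optimization," *SIAM Journal on Optimization*, vol. 30, 2020.

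[14] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM Journal on Optimization*, vol. 23, 2013.

[15] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," in *IEEE Symposium on Foundations of Computer Science*, 2025.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.

[17] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[18] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *Algorithmic Learning Theory*, 2020.

[19] L. Xiao and T. Zhang, "A proximal stochastic gradient method with progressive variance reduction," *SIAM Journal on Optimization*, vol. 24, 2014.
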